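\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Many Hash Tables Does Quick Shift Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we determine how many hash tables are needed by LSH-QuickShift, which links each of $n$ sample points to the point of highest estimated density in its buckets. For $L$ independent random grids with about $m$ points per bucket, false modes disappear at the sharp threshold $L=\log n/\log m$, a constant at the usual bandwidths. Above this threshold, the clusters converge to the basins of attraction of the modes for every Morse density if and only if $L\to\infty$, however slowly. A bounded number of grids can therefore find every mode and still return the wrong clusters. In contrast, two dependent tables, built from mirrored perturbations of the data, recover both the modes and their entire basins in every dimension. Given the density estimates, they take $O(dn)$ time and compute no distances or gradients.

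\keywords{Density Based Clustering \and Locality Sensitive Hashing \and Quick Shift \and Basins of Attraction}
\end{abstract}

\section{Introduction}

Mode-seeking methods cluster a sample by moving each point uphill on a density estimate. Their population target is the partition of space into the basins of attraction of the modes under gradient ascent. Quick Shift~\cite{vs} moves between sample points, so its cost, apart from density estimation, lies in neighbor search.

Hashemian~\cite{hash} proposed LSH-QuickShift, which replaces this search by Locality-Sensitive Hashing (LSH): every bucket stores its densest point, and every point links to the best point stored in its buckets. The tables come from a near neighbor data structure, which has $n^{\rho}$ of them for some $\rho>0$. But a climbing point need not find its near neighbors. It only has to keep moving, in the right direction on average. We ask how many tables this takes.

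Jiang~\cite{jiang} proved that exact Quick Shift finds the modes and does not cross density valleys, and~\cite{hash} states guarantees of the same kind. Jiang et al.~\cite{qspp} recovered certain parts of the basins. Entire basins were recovered by Arias-Castro and Qiao~\cite{aq}, using gradients or exact searches in a ball, and by Zhang and Chen~\cite{zc}, using a gradient step followed by an exact nearest neighbor search. On the algorithmic side, hashing has been applied to DBSCAN by Esfandiari et al.~\cite{emz}, to density peaks by Zhang et al.~\cite{ddp}, and to Mean Shift by Beck et al.~\cite{beck} and by Jang and Jiang~\cite{mspp}, who probe $3^d$ cells per point. Reininghaus et al.~\cite{rein} discuss the directional bias of steepest ascent on a pixel grid. We know of no earlier result on the number of tables needed for consistency, or on whether LSH-QuickShift finds the basins.

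We prove three results, for a fixed dimension $d\ge2$.
\begin{enumerate}
\item With independent random grids, $(1+\delta)\log n/\log m$ tables give exactly one root per mode, while $(1-\delta)\log n/\log m$ tables give polynomially many false modes (Theorem~\ref{thm:modes}).
\item Above this threshold, the basins are recovered for every density if and only if the number of grids tends to infinity (Theorems~\ref{thm:many} and~\ref{thm:few}).
\item Two \emph{mirrored} tables recover the modes and their entire basins, even from approximate density values (Theorems~\ref{thm:mirmodes} and~\ref{thm:mir}). One table cannot.
\end{enumerate}
The third result replaces the exact searches of~\cite{aq,zc} by two lookups per point. Its construction combines perturbation before hashing, used by Panigrahy~\cite{pan} for near neighbor queries, with the antithetic variates of Hammersley and Morton~\cite{hm}.

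\section{Preliminaries}

The sample $X=\{x_1,\dots,x_n\}\subset\R^d$ is drawn i.i.d.\ from a density $f$. Buckets have scale $\tau=\tau_n\to0$, and we write
\[
m=n\tau^d,\qquad L^*=\frac{\log n}{\log m},\qquad D=\sqrt d,\qquad U_\lambda=\{f\ge\lambda\}\quad(\lambda>0).
\]
We always assume $m/\log n\to\infty$. An event holds \emph{whp} if its probability tends to $1$. Positive constants $c,C$ may change from line to line and never depend on $n$.

\subsection{Locality Sensitive Hashing}

Our first family is a version of the projection hash of Datar et al.~\cite{datar} with orthogonal projections.

\begin{definition}[Random grid]
Let $A=sQ$, where $Q$ is a uniformly random orthogonal matrix and $s$ is uniform on $[1,2]$. Let $b$ be uniform on $[0,1)^d$, with $Q,s,b$ independent. The hash of $x$ and its position within its cell are
\[
h(x)=\lfloor Ax/\tau+b\rfloor,\qquad p(x)=Ax/\tau+b \bmod 1 .
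\]
\end{definition}

The cells are cubes with side in $[\tau/2,\tau]$, and the law of the partition is invariant under rigid motions. Given $A$, each $p(x)$ is uniform on the torus $[0,1)^d$.

\begin{definition}[Mirrored tables]
Give each $x\in X$ an independent uniformly random unit vector $\xi_x$, and put $\theta=(\log n/m)^{1/(2d)}$. The two mirrored hashes are
\[
h_+(x)=\Bigl\lfloor\frac{x+\tau\xi_x}{\theta\tau}\Bigr\rfloor,\qquad
h_-(x)=\Bigl\lfloor\frac{x-\tau\xi_x}{\theta\tau}\Bigr\rfloor .
\]
\end{definition}

Since $\theta\to0$, their buckets have diameter at most $3\tau$ for large $n$.

\subsection{Modes and Basins}

\begin{assumption}[Morse Density]\label{as:f}
The density $f$ tends to $0$ at infinity and has bounded, uniformly continuous derivatives up to order two. Its critical points in $\{f>0\}$ are nondegenerate.
\end{assumption}

Each $U_\lambda$ is then compact and has finitely many critical points. Let $M$ be the set of modes, that is, local maxima in $\{f>0\}$. Let $\Phi_t$ be the flow of $\nabla f$, and put $\pi(x)=\lim_{t\to\infty}\Phi_t(x)$ and $u(x)=\nabla f(x)/\|\nabla f(x)\|$. The \emph{basin} of $\mu\in M$ is the open set $\pi^{-1}(\mu)$. The basins cover $\{f>0\}$ up to a null set~\cite[Lemma 2.2]{aq}.

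The $\epsilon$-net theorem~\cite{hw} says that, in a class of finite VC dimension, whp every set of probability at least $C\log n/n$ contains a sample point. We use this case.

\begin{proposition}\label{prop:net}
For each $\lambda>0$ there is $C$ such that whp every intersection of a cube and a ball that lies in $U_\lambda$ and has volume at least $C\log n/n$ meets $X$.
\end{proposition}

\section{Algorithm}

Each sample point has a \emph{score} $\tilde f(x)$, its estimated density. Ties are broken by index. Algorithm~\ref{alg} is LSH-QuickShift implemented by bucket maxima, as in the complexity analysis of~\cite{hash}.

\begin{algorithm}
\caption{LSH-QuickShift with $L$ tables}\label{alg}
\textbf{Input:} Sample $X$, scores $\tilde f$, hash functions $h_1,\dots,h_L$\\
\textbf{Output:} A directed forest on $X$, and the root $r(x)$ of each $x\in X$
\begin{algorithmic}[1]
\For{$j=1,\dots,L$}
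\State Hash $X$ by $h_j$ and store the highest-scoring point (the \emph{leader}) of each bucket
\EndFor
\For{$x\in X$}
\State Let $y$ be the highest-scoring leader of the $L$ buckets of $x$
\State If $y\ne x$, add the edge $x\to y$
\EndFor
\State Find all $r(x)$ by traversing the forest
\end{algorithmic}
\end{algorithm}

If the edge $x\to y$ is found in table $j$, then $y$ leads its bucket in that table. Hence \emph{consecutive edges use different tables}. In particular, with one table every nonempty bucket contains a root, so one table with shrinking buckets cannot find the modes.

\begin{theorem}[Computational Complexity]
Given the scores, Algorithm~\ref{alg} with mirrored tables takes expected time and space $O(dn)$, counting real arithmetic, rounding and Gaussian sampling at unit cost.
\end{theorem}
\begin{proof}
Drawing $\xi_x$ and computing two keys takes time $O(d)$. Each dictionary operation takes expected time $O(d)$, and the traversal takes time $O(n)$. \qed
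\end{proof}

\section{Theoretical Analysis}

\begin{assumption}[Scores]\label{as:g}
There is a random $C^2$ function $g=g_n$ such that $g-f$ and its first two derivatives tend to $0$ uniformly in probability, and $\max_{x\in X}|\tilde f(x)-g(x)|=o_P(\tau^2)$. The randomness of the tables is independent of $(X,g,\tilde f)$.
\end{assumption}

For example, $g$ may be the Gaussian kernel density estimate (KDE) with bandwidth $h\to0$ and $nh^{d+4}/\log n\to\infty$ (see~\cite{amp}), and $\tilde f$ may be a $(1\pm\epsilon)$-approximation to it with $\epsilon=o(\tau^2)$. Taking $g=f$ covers every estimate with uniform error $o_P(\tau^2)$. Assumptions~\ref{as:f} and~\ref{as:g} are in force throughout. For grids we add the following.

\begin{assumption}[Independent Grids]\label{as:grid}
The tables are $L=L_n$ independent random grids, $\tilde f=g$ on $X$, and $\log m/\log\log n\to\infty$.
\end{assumption}

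\begin{definition}[Cluster consistency]
The algorithm is \emph{cluster consistent} for $f$ if, for each mode $\mu$ and each compact subset $K$ of its basin, $\max_{x\in X\cap K}\|r(x)-\mu\|\to0$ in probability.
\end{definition}

We work on an event, holding whp, on which the errors in Assumption~\ref{as:g} are bounded by deterministic sequences of orders $o(1)$ and $o(\tau^2)$. Let $H$ bound the Hessians of $f$ and $g$, and put $e_n=\|\nabla g-\nabla f\|_\infty$. We use two standard facts. First, for fixed $R$, uniformly over $x$ and over sample points $y,y'\in B(x,R\tau)$,
\begin{equation}\label{eq:lin}
\tilde f(y')-\tilde f(y)=\ip{\nabla f(x)}{y'-y}+o(\tau).
\end{equation}
Second, by the inverse function theorem, each critical point $w\in U_\lambda$ of $f$ has a critical point $w'$ of $g$ nearby, with
\begin{equation}\label{eq:crit}
\|w'-w\|\le Ce_n,\qquad \min_w\|x-w'\|\le C\|\nabla g(x)\|\quad\text{for all }x\in U_\lambda .
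\end{equation}

The next lemma is the valley argument of~\cite{jiang,hash}. It applies to both hash families.

\begin{lemma}\label{lem:trap}
For each mode $\mu$ and $\rho>0$ there is $\rho'>0$ such that whp every path that visits $B(\mu,\rho')$ ends in $B(\mu,\rho)$.
\end{lemma}
\begin{proof}
Shrink $\rho$ and choose $\rho'<\rho/2$ so that the maximum of $f$ on the shell $\rho/2\le\|x-\mu\|\le\rho$ is less than its infimum on $B(\mu,\rho')$. Scores converge uniformly to $f$ and do not decrease along paths, so the path cannot later enter the shell. Its edges have length $O(\tau)$, so it cannot jump over the shell. \qed
\end{proof}

\subsection{Mode Estimation}

We begin with two properties of a single random grid.

\begin{lemma}\label{lem:ball}
Fix $\kappa>0$. Let $x$ lie on the boundary of an open ball $B$ of radius $\kappa\tau$, and let $S(x)$ be its cell. Then $\Pr[\vol(S(x)\cap B)\le t\tau^d]\le 2^d(1+D/\kappa)^d\,t$.
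\end{lemma}
\begin{proof}
Scale so that $\tau=1$, and let $P(r)$ be the probability for a ball of radius $r$. By invariance it depends only on $r$. It is nonincreasing, because internally tangent balls are nested. In any cell $S$, the points $y$ with $\vol(S\cap B(0,\|y\|))\le t$ form a set of volume at most $t$. At most $2^d\vol B(0,\kappa+D)$ cells meet $B(0,\kappa)$. By Fubini's theorem,
\[
P(\kappa)\vol B(0,\kappa)\le\int_{B(0,\kappa)}P(\|y\|)\,dy\le 2^d\,t\,\vol B(0,\kappa+D),
\]
which is the claim. \qed
\end{proof}

\begin{lemma}\label{lem:pair}
Let $J$ be an axis-parallel cube of side $\epsilon\le1/4$ in the torus, possibly depending on $A$. If $z=(x-y)/\tau$ has $\|z\|>D\epsilon$, then
\[
\Pr[p(x)\in J,\ p(y)\in J]\le\epsilon^{2d}\Bigl(1+\frac{C}{\max(1,\|z\|)}\Bigr),
\]
where $C$ depends only on $d$.
\end{lemma}
\begin{proof}
Given $A$, the probability is $\sum_{k\in\mathbb Z^d}\psi(Az-k)$, where $\psi(v)=\prod_i(\epsilon-|v_i|)_+$ has integral $\epsilon^{2d}$. If $\|z\|\le1/4$, then $D\epsilon<\|Az\|\le1/2$ and every term vanishes.

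Otherwise, note that $Az$ has density $\|z\|^{-d}q(\cdot/\|z\|)$, where $q(v)$ is proportional to $\|v\|^{1-d}$ on $1\le\|v\|\le2$ and vanishes elsewhere. The probability is at most $\epsilon^{2d}$ times the upper Riemann sum of this density over the unit cubes centered on $\mathbb Z^d$. The density oscillates by $O(\|z\|^{-d-1})$ on each of the $O(\|z\|^d)$ cubes inside its support. It oscillates by $O(\|z\|^{-d})$ on each of the $O(\|z\|^{d-1})$ cubes that meet the boundary. The sum is thus at most $1+C/\|z\|$. \qed
\end{proof}

\begin{theorem}[Threshold for modes]\label{thm:modes}
Let Assumption~\ref{as:grid} hold and fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose $L\ge(1+\delta)L^*$ and $\lambda>0$ is not a critical value of $f$. Then whp the roots in $U_\lambda$ are in bijection with the modes in $U_\lambda$, each root lying within $C(\tau+e_n)$ of its mode.
\item[(b)] Suppose $L\le(1-\delta)L^*$. Then each nonempty open subset of $\{f>0\}$ whp contains at least $n^{\delta/2}$ roots.
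\end{enumerate}
\end{theorem}

\begin{proof}
(a) Condition on $X$ and $g$, on the event of Proposition~\ref{prop:net} for $\lambda/2$. Fix $\gamma\in(0,1)$, and let $x\in X\cap U_\lambda$ have $\|\nabla g(x)\|\ge\gamma\tau$. Let $B$ be the open ball of radius $\gamma\tau/H$ that has $x$ on its boundary and its center in the direction $\nabla g(x)$. For $y\in B$,
\[
g(y)-g(x)\ge\ip{\nabla g(x)}{y-x}-\tfrac H2\|y-x\|^2>0 .
\]
If $x$ leads its cell $S(x)$, then $S(x)\cap B$ misses $X$ and so has volume at most $C\log n/n$. By Lemma~\ref{lem:ball}, this has probability at most $C_\gamma\log n/m=m^{-1+o(1)}$. A root leads its cell in all $L$ independent tables. The expected number of roots of this kind is therefore at most $n\,m^{-(1-o(1))L}\to0$.

By~\eqref{eq:crit}, whp all roots in $U_\lambda$ lie in the balls $B_w=B(w',C_0\gamma\tau)$. Let $C_1>C_0+1$ be a large constant. Neither constant depends on $\gamma$. With probability at least $1-C\gamma$, each ball $B(w',2C_1\gamma\tau)$ lies inside one cell of the first table. Then each $B_w$ holds at most one root.

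If $w$ is not a mode, its Hessian has a unit eigenvector $v$ with positive eigenvalue. For large $C_1$, Taylor's formula at $w'$ shows that $g$ is larger everywhere on $B(w'+C_1\gamma\tau v,\gamma\tau)$ than anywhere on $B_w$. The former ball meets $X$ and lies in the same cell, so $B_w$ holds no root. If $w$ is a mode, Lemma~\ref{lem:trap} gives a root near $w$, which must lie in $B_w$. Thus the conclusion has probability at least $1-C\gamma-o(1)$, and $\gamma$ is arbitrary.

(b) Put $\ell=\log n$ and $\epsilon=m^{-1/d}\ell^{-4}$. The hypotheses give
\[
m^L\le n^{1-\delta},\qquad \tau^d\le n^{-\delta},\qquad L\le\ell,\qquad \ell^L=n^{o(1)} .
\]
Take a noncritical point $x_0$ in the open set. Let $Y$ consist of the sample points in $B(x_0,\ell^{-3})$ with no other sample point within distance $n^{-1/d}/\ell$. The expected number of points of the ball that fail this condition is $O(n\ell^{-4d})$, so whp $|Y|\ge cn\ell^{-3d}$. By Markov's inequality, whp at most $n^{2-\delta+o(1)}$ pairs of sample points are within $\ell^2\tau$ of each other. Condition on such $X$ and on $g$.

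Whp every axis of every grid has inner product at least $\ell^{-2}$ in absolute value with $\nabla g(x_0)$, since the failure probability is $O(L\ell^{-2})$. Call this event $G$. Orient the axes to make these inner products positive. On $G$, the derivative of $g$ along each oriented axis lies in $[\ell^{-2}/2,C]$ throughout $B(x_0,2\ell^{-3})$.

Let $J_j\subset[0,1)^d$ be the cube of side $\epsilon$ at the corner toward which the oriented axes of table $j$ point. It depends on that table only through $A_j$. Suppose that $G$ holds, $x\in Y$, $p_j(x)\in J_j$, and $y$ lies in the same cell with $g(y)\ge g(x)$. Every oriented coordinate of $y-x$ is at most $\epsilon\tau$. By the mean value theorem, every one is then at least $-C\ell^2\epsilon\tau$. So $\|y-x\|\le Cn^{-1/d}\ell^{-2}$, and $y$ is not another sample point. Hence, on $G$, every point counted by
\[
N=\#\{x\in Y:\ p_j(x)\in J_j\text{ for all }j\}
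\]
is a root.

We have $\E N=|Y|\epsilon^{dL}\ge n^{\delta-o(1)}$. Lemma~\ref{lem:pair} applies to all pairs in $Y$. A pair at distance at least $\ell^2\tau$ is counted with probability at most $\epsilon^{2dL}(1+C\ell^{-2})^L=(1+o(1))\epsilon^{2dL}$. The other pairs form a fraction at most $n^{-\delta+o(1)}$, and each is counted with probability at most $\epsilon^{2dL}(1+C)^L=\epsilon^{2dL}n^{o(1)}$. So $\E N^2\le(1+o(1))(\E N)^2$, and Chebyshev's inequality finishes the proof. \qed
\end{proof}

Mirrored tables have no such threshold. Their buckets are close to spheres, and the two spheres of a point extend from it in opposite directions. For a sign $\sigma$, write $o_\sigma(x)=x+\sigma\tau\xi_x$.

\begin{lemma}\label{lem:sphere}
Fix $\lambda>0$. Whp, for all $x\in X\cap U_\lambda$, both signs $\sigma$ and all unit vectors $a$, the $\sigma$-bucket of $x$ contains a point within $(D+2)\theta\tau$ of $o_\sigma(x)+\tau a$.
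\end{lemma}
\begin{proof}
Take a sign $\sigma$, a vector $a'$ in a $\theta$-net of the unit sphere of size $O(\theta^{1-d})$, and a rounding cell $S$ of side $\theta\tau$ within distance $\tau$ of $U_\lambda$. Conditioning on $\xi_y$ shows that a sample point $y$ satisfies $\|\sigma\xi_y+a'\|\le\theta$ and $o_\sigma(y)\in S$ with probability at least $c\theta^{d-1}(\theta\tau)^d$. There are $O(\theta^{1-2d}\tau^{-d})=O(n)$ triples $(\sigma,a',S)$, and $m\theta^{2d-1}/\log n\to\infty$. So whp every triple has such a point $y$. Now choose $S\ni o_\sigma(x)$ and $\|a'-a\|\le\theta$, and use $y=o_\sigma(y)-\sigma\tau\xi_y$. \qed
\end{proof}

\begin{theorem}[Modes from two tables]\label{thm:mirmodes}
Use mirrored tables, and let $\lambda\in(0,\max f)$ be a noncritical value. Then whp the Hausdorff distance between the roots in $U_\lambda$ and the modes in $U_\lambda$ is at most $C(\tau+e_n)$.
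\end{theorem}
\begin{proof}
Let $x\in U_\lambda$ be a root. Take a unit vector $a$ along $\nabla g(x)$ and a sign with $\sigma\ip{\xi_x}{a}\ge0$. By Lemma~\ref{lem:sphere}, $x$ shares a bucket with a point whose score is at least $\tilde f(x)+(1-o(1))\tau\|\nabla g(x)\|-C\tau^2$. Hence $\|\nabla g(x)\|\le C\tau$, and by~\eqref{eq:crit} $x$ is within $C\tau$ of some $w'$.

Suppose $w$ is not a mode. Let $v$ be a unit eigenvector of $\nabla^2f(w)$ with positive eigenvalue and $\ip{v}{\xi_x}\ge0$. Now let $a$ be the normalization of $v+\kappa\xi_x$, for a small constant $\kappa>0$. Then $a^\top\nabla^2f(w)a\ge c$ and $\ip{\xi_x}{a}\ge c$. The points $x\pm2\tau\ip{\xi_x}{a}a$ lie on the spheres of radius $\tau$ about $o_\pm(x)$. For one of the signs the linear Taylor term at $x$ is nonnegative, so $g$ is at least $g(x)+c\tau^2$ there. Since $\nabla g=O(\tau)$ nearby, passing to the sample point given by Lemma~\ref{lem:sphere} changes $g$ by $O(\theta\tau^2)$. That point outscores $x$, a contradiction.

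So every root in $U_\lambda$ is within $C(\tau+e_n)$ of a mode. By Lemma~\ref{lem:trap}, every mode in $U_\lambda$ has such a root. \qed
\end{proof}

Here a mode may have several roots, but the proof puts them in one ball of radius $C\tau$. Rounding the roots to a randomly shifted grid of side $\sqrt\tau$ therefore gives, whp, exactly one label per mode in $U_\lambda$.

\subsection{Assignment of Points to Modes}

We reduce cluster consistency to a local property. The reduction is the comparison with an Euler scheme used in~\cite[Theorem 3.1]{aq}, applied to blocks of edges.

\begin{lemma}\label{lem:track}
Suppose that for each compact $K\subset\{f>0\}$ without critical points and each $\eta>0$ there is $R$ with the following property. Whp the path from every $x\in X\cap K$ contains a point $y$ with
\begin{equation}\label{eq:dir}
\tau\le\|y-x\|\le R\tau,\qquad\Bigl\|\frac{y-x}{\|y-x\|}-u(x)\Bigr\|\le\eta .
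\end{equation}
Then the algorithm is cluster consistent.
\end{lemma}
\begin{proof}
Let $K_0$ be a compact subset of the basin of $\mu$, fix $\rho>0$, and take $\rho'$ from Lemma~\ref{lem:trap}. By that lemma we may remove the open ball $B(\mu,\rho')$ from $K_0$. Choose $T_0$ with $\Phi_{T_0}(K_0)\subset B(\mu,\rho'/2)$. For a small $a<\rho'/4$, the closed $a$-neighborhood $K$ of $\bigcup_{0\le t\le T_0}\Phi_t(K_0)$ lies in $\{f>0\}$ and has no critical points.

Start from $z_0\in X\cap K_0$, and apply~\eqref{eq:dir} repeatedly while in $K$. This gives points of the path with
\[
z_{k+1}=z_k+t_k\bigl(\nabla f(z_k)+O(\eta)\bigr),\qquad t_k=\frac{\|z_{k+1}-z_k\|}{\|\nabla f(z_k)\|}\in[c\tau,CR\tau].
\]
Put $s_k=\sum_{i<k}t_i$. By the discrete Gr\"onwall inequality, $\|z_k-\Phi_{s_k}(z_0)\|\le C(\eta+R\tau)$ while $s_k\le T_0$, with $C$ independent of $\eta$ and $R$. For small $\eta$ and large $n$ this is less than $a$. So the iterates stay in $K$, and the last one with $s_k\le T_0$ lies in $B(\mu,\rho')$. Hence $r(z_0)\in B(\mu,\rho)$. \qed
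\end{proof}

\begin{theorem}[Two tables suffice]\label{thm:mir}
With mirrored tables, Algorithm~\ref{alg} is cluster consistent.
\end{theorem}
\begin{proof}
Fix $K$ as in Lemma~\ref{lem:track} and an integer $N$. By Theorem~\ref{thm:mirmodes}, whp a fixed neighborhood of $K$ has no roots. Consider the first $N$ edges of the path from $x\in X\cap K$, and put $u=u(x)$. All error terms below are uniform in $x$.

Let $y\to y'$ be one of these edges, found in table $\sigma$. The two points share a key, so
\[
y'=o_\sigma(y)-\sigma\tau\xi_{y'}+o(\tau).
\]
By Lemma~\ref{lem:sphere}, their bucket contains a point $o_\sigma(y)+\tau u+o(\tau)$. Since $y'$ leads the bucket, \eqref{eq:lin} gives $\ip{u}{-\sigma\xi_{y'}}\ge1-o(1)$. Both are unit vectors, so
\begin{equation}\label{eq:mir}
-\sigma\xi_{y'}=u+o(1),\qquad y'=o_\sigma(y)+\tau u+o(\tau).
\end{equation}
The next edge $y'\to y''$ uses table $-\sigma$. By the first relation in~\eqref{eq:mir}, $o_{-\sigma}(y')=y'+\tau u+o(\tau)$. The second relation, applied to the new edge, gives
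\[
y''=y'+2\tau u+o(\tau).
\]
Thus every edge after the first equals $2\tau u+o(\tau)$, and the first has length at most $3\tau$. Taking $N$ large in terms of $\eta$ proves~\eqref{eq:dir}. \qed
\end{proof}

The scores in this theorem can be cheap. A Gaussian KDE built from $k=\lceil\log n\rceil$ of the points, with bandwidth $k^{-1/(d+5)}$, satisfies Assumption~\ref{as:g}. The whole procedure is then cluster consistent in time $O(dn\log n)$.

We return to independent grids. If $L$ grows slowly, a path is long compared with the number of random parameters in the tables. It may meet places where all tables point the wrong way, and it chooses its route using those same tables. The next lemma shows that such places are sparse in \emph{every} ball. Its proof uses the fact that a random dilation spreads a large finite set over the torus, an idea from Glasner~\cite{gl} and Alon and Peres~\cite{ap}. See~\cite{shi} for related properties of unions of grids.

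For a unit vector $v$, call $x\in\R^d$ \emph{$(v,\eta)$-good} if one of its $L$ cells contains a point $y$ with $\ip{v}{y-x}\ge(1-\eta)D\tau$. Recall that no cell has diameter above $D\tau$.

\begin{lemma}\label{lem:sparse}
For each $\eta\in(0,1)$ there is an integer $T$ such that, for each fixed $v$ and $R$, the following holds with probability tending to $1$ as $L\to\infty$. In every ball of radius $R\tau$, the points that are not $(v,\eta)$-good can be covered by fewer than $T$ balls of radius $\tau$.
\end{lemma}
\begin{proof}
Scale so that $\tau=1$, and put $\epsilon=\eta/(8D)$ and $\mathbf 1=(1,\dots,1)$. Call $A$ \emph{aligned} if $\ip{v}{A^{-1}\mathbf 1}>(1-\eta/2)D$. This has a probability $p_0>0$ that does not depend on $v$. If $A$ is aligned and $p(x)\in[0,4\epsilon)^d$, then $x$ is good, because its cell has the corner $x+A^{-1}(\mathbf 1-p(x))$.

Let $Z$ be a set of $T$ points with pairwise distances at least $1/2$. Say that $A$ \emph{spreads} $Z$ if $AZ \bmod 1$ meets every translate of $[0,2\epsilon)^d$ in the torus. Let $N$ count the $z\in Z$ with $p(z)\in[0,\epsilon)^d$, so that $\E N=T\epsilon^d$. The $k$-th nearest neighbor of any point of $Z$ is at distance at least $ck^{1/d}$. Hence Lemma~\ref{lem:pair} gives $\operatorname{Var}N\le T\epsilon^d+C\epsilon^{2d}T^{2-1/d}$. If $A$ does not spread $Z$, then $N=0$ for a set of shifts $b$ of measure at least $\epsilon^d$. By Chebyshev's inequality,
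\[
\Pr[A\text{ does not spread }Z]\le\epsilon^{-d}\bigl(\epsilon^{-d}T^{-1}+CT^{-1/d}\bigr)\le p_0/2
\]
for a large $T$ depending only on $\eta$ and $d$.

Fix a finite $(\epsilon/2)$-net of $B(0,R)$. It has finitely many subsets $Z$ as above. With probability $1-O((1-p_0/2)^L)$, each of them is spread by some aligned table.

On this event, take any $T$ points of any ball $B(a,R)$ with pairwise distances at least $1$. Rounding to the translated net turns them into a set $a+Z$. In an aligned table that spreads $Z$, some $z\in Z$ has $p(a+z)\in[\epsilon,3\epsilon)^d$, whatever $a$ and $b$ are. Since $\|A\|\le2$, the corresponding original point has position in $[0,4\epsilon)^d$ and is good. So a maximal $1$-separated set of points of the ball that are not good has fewer than $T$ elements. \qed
\end{proof}

\begin{theorem}[Unboundedly many grids suffice]\label{thm:many}
Under Assumption~\ref{as:grid}, if $L\to\infty$ and $L\ge(1+\delta)L^*$ for some $\delta>0$, then Algorithm~\ref{alg} is cluster consistent.
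\end{theorem}
\begin{proof}
Fix $K$ as in Lemma~\ref{lem:track} and a small $\eta$. Take $T$ from Lemma~\ref{lem:sparse}, and put $R=T/\eta$. Whp that lemma holds for all $v$ in a finite $\eta$-net of the unit sphere. By Theorem~\ref{thm:modes}(a), whp a fixed neighborhood of $K$ has no roots.

Let $x\in X\cap K$, put $u=u(x)$, and choose $v$ in the net with $\|v-u\|\le\eta$. Let $z\in X\cap B(x,R\tau)$ be $(v,\eta)$-good. By Proposition~\ref{prop:net}, one of its cells contains a sample point $z'$ with $\ip{u}{z'-z}\ge(1-3\eta)D\tau$. By~\eqref{eq:lin}, the edge $\Delta$ leaving $z$ satisfies $\ip{u}{\Delta}\ge(1-4\eta)D\tau$. Since $\|\Delta\|\le D\tau$, it follows that
\[
\|\Delta-D\tau u\|\le\sqrt{8\eta}\,D\tau .
\]

Let $y$ be the first point outside $B(x,R\tau)$ on the path from $x$. Split the path up to $y$ as follows. If the current point lies in none of the covering balls of Lemma~\ref{lem:sparse}, it is good, and we take its edge. If it lies in one of them, we skip to the last point before $y$ in that ball and take one more edge. Such a skip moves by at most $(2+D)\tau$, and it occurs at most once per ball. If $N$ good edges are taken, then
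\[
\|y-x-ND\tau u\|\le\sqrt{8\eta}\,ND\tau+(2+D)T\tau .
\]
Now $T\tau\le\eta\|y-x\|$. For small $\eta$ this implies $ND\tau\le2\|y-x\|$, so the right side is at most $C\sqrt\eta\,\|y-x\|$. This proves~\eqref{eq:dir} with $C\sqrt\eta$ and $R+D$ in place of $\eta$ and $R$. \qed
\end{proof}

The condition $L\to\infty$ cannot be dropped, even when all modes are found.

\begin{theorem}[Boundedly many grids fail]\label{thm:few}
For every fixed $L$ there are a smooth, compactly supported density $f$ satisfying Assumption~\ref{as:f}, a ball $B\subset\{f>0\}$ and a constant $c>0$ such that, under Assumptions~\ref{as:g} and~\ref{as:grid},
\[
\liminf_{n\to\infty}\ \Pr\bigl[\|r(x)-\pi(x)\|\ge c\text{ for all }x\in X\cap B\bigr]>0 .
\]
\end{theorem}

\begin{proof}
Let $e=(0,\dots,0,1)$ and $v=(1,\dots,1,0)/\sqrt{d-1}$. Let $Q_t$ be the rotation of their plane with $Q_tv=v\cos t-e\sin t$, fixing the orthogonal complement. For a small $\alpha>0$ depending only on $d$ and $L$, put
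\[
u=v\cos((L+1)\alpha)+e\sin((L+1)\alpha).
\]
We work on the event that $\|A_j-Q_{j\alpha}\|\le\alpha^2$ for all $j\le L$. Its probability is positive and does not depend on $n$. On it, all coordinates of every $A_ju$ are at least $\alpha/2$.

In Steps 1 and 2 we consider a path $y_0,y_1,\dots$ whose cells lie in a fixed compact subset of $\{f>0\}$ on which $\nabla f$ is a constant positive multiple of $u$. We measure lengths in units of $\tau$. Implied constants depend only on $d$ and $L$.

\emph{Step 1: leaders sit at corners.} On a cell of table $j$, the function $\ip{u}{\cdot}$ is maximized at the corner with position $\mathbf 1$, and it falls off at rate at least $\alpha/8$ with the distance from that corner. By Proposition~\ref{prop:net} and~\eqref{eq:lin}, whp every leader is within $\alpha^2$ of this corner.

For $t\ge1$, let $j_t$ be the table in which the edge $y_{t-1}\to y_t$ is found. Put $P_j(y)=A_jy+b_j$ and $q_t=h_{j_t}(y_t)+\mathbf 1\in\mathbb Z^d$. Then
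\begin{equation}\label{eq:corner}
\|P_{j_t}(y_t)-q_t\|\le2\alpha^2,\qquad P_{j_t}(y_{t-1})<q_t\ \text{ in every coordinate}.
\end{equation}
So, for $\Delta=y_t-y_{t-1}$, all coordinates of $A_{j_t}\Delta$ are at least $-2\alpha^2$. Consequently
\begin{equation}\label{eq:mono}
\Delta_i\ge-O(\alpha)\ \text{ for all }i,\qquad \ip{u}{\Delta}\ge\tfrac\alpha8\|\Delta\|-O(\alpha^2).
\end{equation}

\emph{Step 2: the path drifts sideways.} We claim that there is $W=W(d,L)$ such that, for small $\alpha$, the coordinate $\ip{e}{\cdot}$ increases by at least $1/2$ over every window $y_{t_0},\dots,y_{t_0+W}$ with $t_0\ge1$. Suppose a window violates this.

If $t<t'$ are in the window and $j_t=j_{t'}$, then $q_{t'}-q_t=y_{t'}-y_t+O(\alpha)$. By~\eqref{eq:mono} and our supposition, this integer vector has nonnegative entries and last entry $0$. It is nonzero, since a cell has only one leader. Any $L+1$ consecutive indices include such a pair, so within the window
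\begin{equation}\label{eq:adv}
\ip{v}{y_{t+L}-y_t}\ge(d-1)^{-1/2}-O(\alpha)\ge1/D .
\end{equation}
Moreover, for each table $j$ used in the window, all $q_t$ with $j_t=j$ have the same last entry $N_j$. Put $F_j(y)=N_j-\ip{e}{P_j(y)}$. By~\eqref{eq:corner},
\begin{equation}\label{eq:order}
F_{j_{t+1}}(y_t)-F_{j_t}(y_t)\ge-2\alpha^2 .
\end{equation}
The affine function $F_j$ has gradient $-e+j\alpha v+O(\alpha^2)$. For each pair $j\ne k$ there is therefore a number $a_{jk}$ such that, on the window,
\[
F_k(y_t)-F_j(y_t)=(k-j)\alpha\bigl(\ip{v}{y_t}-a_{jk}\bigr)+O(\alpha^2).
\]
By~\eqref{eq:adv}, at most $2D(LD+1)+1$ of the indices $t_0,t_0+L,t_0+2L,\dots$ have $\ip{v}{y_t}$ within $LD+1$ of a given $a_{jk}$. So if $W$ is large in terms of $d$ and $L$, some $t\le t_0+W-L$ avoids this for all pairs. On $y_t,\dots,y_{t+L}$ the values $F_j$ then keep one fixed order, with gaps at least $\alpha-O(\alpha^2)>2\alpha^2$. By~\eqref{eq:order}, the tables $j_t,\dots,j_{t+L}$ are strictly increasing in that order. This needs $L+1$ distinct tables, which proves the claim.

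It follows that $z=y_t-y_0$ satisfies $\ip{e}{z}\ge t/(2W)-C$, while $\|z\|\le tD$. Put $\beta=1/(2WD)$, and sum the second inequality of~\eqref{eq:mono} using $t\le2W\|z\|+C$. Back in the original units, for small $\alpha$ we obtain
\begin{equation}\label{eq:cone}
\ip{e}{z}\ge\beta\|z\|-C\tau,\qquad \ip{u}{z}\ge\tfrac\alpha9\|z\|-C\tau .
\end{equation}
Since $\beta$ does not depend on $\alpha$, we can fix $\alpha$ so that also $\ip{e}{u}<\beta$.

\emph{Step 3: the density.} The compact sets
\[
I=\{tu:0\le t\le1\},\qquad
\Lambda=\bigl\{z:\ \ip{e}{z}\ge\beta\|z\|,\ \tfrac\alpha9\|z\|\le\ip{u}{z}\le1\bigr\}
\]
meet only at $0$. Choose $\rho<1/100$ so that their parts in $\{\ip{u}{\cdot}\ge1/8\}$ are more than $10\rho$ apart. Let $\Omega$ be the closed $2\rho$-neighborhood of $I\cup\Lambda$. Take a smooth $\chi:\R^d\to[0,1]$ that equals $1$ on $\Omega$ and is supported in the $3\rho$-neighborhood of $I\cup\Lambda$. Put $f_0(x)=\chi(x)(1+\ip{u}{x})$. Then $\{f_0\ge5/4\}$ splits into a part $V_I$ near $I$ and a part $V_\Lambda$ near $\Lambda$, at least $4\rho$ apart.

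To make the function Morse, take a compact neighborhood $\Omega'$ of $\Omega$ on which $\nabla f_0\ne0$. Take a smooth $\zeta$ that equals $0$ on $\Omega$ and $1$ outside $\Omega'$, and let $f(x)=f_0(x)\exp(\zeta(x)\ip{\omega}{x})$. For small $\omega\in\R^d$, this function has no critical point in $\Omega'$, and $\{f\ge3/2\}\subset V_I\cup V_\Lambda$. Outside $\Omega'$ we have $\log f=\log f_0+\ip{\omega}{\cdot}$ on $\{f>0\}$. By Sard's theorem, all critical points there are nondegenerate for almost every $\omega$. We suppress the constant factor that normalizes $f$ to a density.

Let $B=B(0,\rho)$ and $x\in X\cap B$. The gradient flow from $x$ runs straight to $x+u\in V_I$, where $f>3/2$. So $\pi(x)\in V_I$. Also $\pi(x)\notin\Omega$, since $\pi(x)$ is critical.

By compactness, a vector that satisfies~\eqref{eq:cone} and $\ip{u}{z}\le1$ is within $o(1)$ of $\Lambda$. By induction along the path from $x$, the path therefore stays within $3\rho/2$ of $\Lambda$, where Steps 1 and 2 apply, until it stops or $\ip{u}{y_t-x}$ first exceeds $0.9$. If it stops, its root is at least $\rho/2$ from $\pi(x)$. Otherwise it reaches a point of $V_\Lambda$ with $f\ge1.8$. From then on it stays in $\{f\ge3/2\}$, and its edges are too short to reach $V_I$. In both cases $\|r(x)-\pi(x)\|\ge\rho/2$. \qed
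\end{proof}

\begin{corollary}\label{cor}
Under Assumption~\ref{as:grid}, let $L_n\ge(1+\delta)L^*$. Then Algorithm~\ref{alg} is cluster consistent for all densities satisfying Assumption~\ref{as:f} if and only if $L_n\to\infty$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:many}. If $L_n\not\to\infty$, apply Theorem~\ref{thm:few} along a subsequence on which $L_n$ is constant. Its ball $B$ contains a closed ball inside one basin, so cluster consistency fails. \qed
\end{proof}

For example, take Gaussian KDE scores and tie the bucket scale to the bandwidth, as in~\cite{hash}, with $\tau=h=n^{-1/(d+6)}$. Then $L^*=1+d/6$. Any smaller number of grids produces polynomially many false modes. Any larger fixed number finds exactly the right modes. Yet for some density it sends a positive fraction of the sample to a wrong mode, with probability bounded away from zero.

\section{Conclusion}

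We have shown that finding the modes and finding their basins place different demands on the tables of LSH-QuickShift. With independent grids, the first takes about $\log n/\log m$ tables, and the second also requires their number to diverge. With mirrored tables, two are enough for both, and two is the minimum.

Several questions remain. Our guarantees are asymptotic in a fixed dimension, the sample size they need can grow rapidly with $d$, and we have run no experiments. The failure probability established in Theorem~\ref{thm:few} is a small constant, and we do not know whether almost every fixed collection of grids misclusters some density. It would also be useful to know whether two independent tables become cluster consistent when each key uses a growing number of projections.

\end{document}
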